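# Tight Bounds on Model Size for Collaborative PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative PAC learning, $k$ players want one predictor that is accurate on each of their distributions. Chen, Zhang and Zhou [5] showed that this takes only $O(\ln k)$ times as many samples as a single player needs, but their algorithm returns a model much larger than the target function. We prove that such growth is unavoidable, whatever form the model takes, and we determine the trade-off. Suppose that a hypothesis has a $d$-bit description and that the output may use $rd$ bits. In the realizable case the optimal overhead is $k^{1/\lfloor (r+1)/2\rfloor}$ up to a logarithmic factor, so collaboration saves almost nothing until the model is three times as large as the target. In the agnostic case the optimal overhead is $\tilde\Theta(1+k/r^2)$ for $r$ up to about $1/\epsilon$. Near-optimal sample complexity therefore requires a model that is larger than the best hypothesis by the polynomial factor $\tilde\Theta(\min\{\sqrt k,1/\epsilon\})$. This last statement also holds when size is measured by pseudo-dimension.

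## 1 Introduction

We consider the collaborative learning problem of Blum et al. [2]. There is an instance space $\mathcal X$, a class $\mathcal F$ of at most $2^d$ functions from $\mathcal X$ to $\{\pm1\}$, and $k\ge2$ players with distributions $D_1,\dots,D_k$ on $\mathcal X\times\{\pm1\}$. A *predictor* is a function $g:\mathcal X\to[-1,1]$, which answers $+1$ with probability $(1+g(x))/2$. Write

$$\mathrm{err}_i(g)=\frac{1-\mathbb E_{D_i}[y\,g(x)]}{2},\qquad \mathrm{OPT}=\min_{f\in\mathcal F}\max_i \mathrm{err}_i(f).$$

An $(\epsilon,\delta)$-learner draws samples from players of its choice, adaptively. With probability at least $1-\delta$ it must return $g$ with $\max_i\mathrm{err}_i(g)\le \mathrm{OPT}+\epsilon$. A *realizable* learner is promised that $\mathrm{OPT}=0$, and an *agnostic* learner has no promise.

For constant $\delta$, a single player needs $\Theta(d/\epsilon)$ samples in the realizable case and $\Theta(d/\epsilon^2)$ in the agnostic case, in the worst case over $\mathcal F$. The *overhead* of a collaborative learner is its sample complexity divided by this quantity. Collecting a full training set from every player has overhead about $k$ and returns one member of $\mathcal F$. The known algorithms with small overhead return ensembles. The algorithm of [5] takes a vote of $\Theta(\ln k)$ classifiers, and the agnostic algorithm of [16] mixes $\Theta(\epsilon^{-2}\ln k)$ of them.

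Suppose, for example, that several hospitals train a shared classifier for a small portable device. They know that an accurate classifier fits on the device, and they can learn an accurate ensemble cheaply. Can they distill the ensemble into something small without collecting much more data?

To make the question precise, call the set $\mathcal G$ of all possible outputs of a learner its *model class*, and call $\log|\mathcal G|$ its *model size*. Here $\log$ has base 2. The set $\mathcal G$ may depend on $\mathcal F,k,\epsilon,\delta$ and is otherwise arbitrary. It may consist of votes, circuits, networks with rounded weights, or the outputs of any decoder. With one player, model size $d$ already gives the optimal sample complexity. Our aim is to find the best overhead for every model size when there are $k$ players.

**Our Results.** Let $\delta=1/10$, and let $d$ be at least a large constant times $k$, which is the regime in which overhead is usually measured. The table gives the optimal overhead for model size $rd$, in the worst case over $\mathcal F$. In the first two rows $r\ge1$ is a constant. A tilde hides factors polylogarithmic in $k/\epsilon$.

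| Setting | Size ratio $r$ | Optimal overhead | Theorems |
|---|---|---|---|
| realizable | $1\le r<2$ | $\Theta(k)$ | 1, 4 |
| realizable | $2s-1\le r<2s+1$, integer $s$ | between $\Omega(k^{1/s}/\ln k)$ and $O(k^{1/s})$ | 1, 4 |
| agnostic | $1\le r\le 1/(128\epsilon)$ | $\tilde\Theta(1+k/r^2)$ | 2, 5 |
| agnostic | $r\ge\lceil 9\epsilon^{-1}\log k\rceil$ | $\tilde\Theta(1)$ | 2 |

In the realizable case the exponent of $k$ drops exactly at the odd integers. Our theorems also allow $r$ to grow. They show that model size $\Theta(d\ln k/\ln\ln k)$ is necessary and sufficient for overhead polylogarithmic in $k$. Thus the $\Theta(\ln k)$ voters used in [5] cannot be reduced by more than a factor $O(\ln\ln k)$, even if voting is replaced by another representation.

In the agnostic case the required growth is polynomial. Polylogarithmic overhead needs model size $\tilde\Theta(d\min\{\sqrt k,1/\epsilon\})$. The upper bound comes from a new algorithm that mixes only this many bits' worth of hypotheses. Theorem 6 gives the same threshold for the pseudo-dimension of $\mathcal G$, so real parameters of unlimited precision do not help. That theorem holds even when all players have the same, known distribution of unlabeled points.

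**Related Work.** Logarithmic overhead in the realizable case is due to Chen, Zhang and Zhou [5] and to Nguyen and Zakynthinou [14]. The agnostic case was settled for finite classes by Haghtalab, Jordan and Zhao [9], and nearly settled for VC classes by Zhang et al. [16] and Peng [15].

Awasthi, Haghtalab and Zhao [1, Problem 3] asked for the sample complexity of *proper* learning, where $\mathcal G=\mathcal F$. The result closest to ours is the answer of Zhang et al. [16], who proved that agnostic proper learning needs $\Omega(kd/\epsilon^2)$ samples. That bound says nothing about other model classes, for instance mixtures of two hypotheses. The first row of our table answers the question in the realizable case. We know of no earlier trade-off between samples and model size in this problem that holds for arbitrary representations.

Other restrictions on collaborative learners include deterministic prediction [13], few rounds of sampling [10], and limited memory with few passes over the players [6]. The effect of bounded label noise is studied in [11]. Our learners have unlimited rounds, memory and time. For a single distribution and a VC class, properness costs at most a factor $O(\ln(1/\epsilon))$; see [3]. Bubeck and Sellke [4] showed that smooth interpolation of noisy data requires large models. In their setting no small model exists, whereas in ours one exists but is expensive to find.

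## 2 The Realizable Algorithm

We begin with the upper bound that Theorem 4 will match. Algorithm 1 is the multiplicative weights method of [5], with fewer rounds and a larger multiplier. Haghtalab, Montasser and Qiao [10] made essentially this change to save rounds of sampling, and we claim no novelty for it. We include the short proof because we need the exact exponent.

> **Algorithm 1** (SmallVote), with an integer parameter $1\le s\le\log k$.
>
> 1. Set $\beta=4k^{1/s}$, and $w_i=1$ for every player $i$.
> 2. For $t=1,\dots,2s-1$:
>    - Draw $O\big(\frac{\beta s}{\epsilon}(d+\ln\frac s\delta)\big)$ samples from the mixture with weights proportional to $w_i$. Let $f_t\in\mathcal F$ be consistent with them.
>    - Test $f_t$ on $O\big(\frac s\epsilon\ln\frac{ks}\delta\big)$ fresh samples from each player $i$. If the empirical error exceeds $\epsilon/(2s)$, player $i$ *fails* and $w_i$ is multiplied by $\beta$.
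> 3. Return the majority vote of $f_1,\dots,f_{2s-1}$.

**Theorem 1.** *Algorithm 1 satisfies the following.*

1. *It is a realizable $(\epsilon,\delta)$-learner with model size at most $(2s-1)d$.*
2. *It draws $O\big(\frac{s^2}{\epsilon}(k^{1/s}d+k\ln\frac k\delta)\big)$ samples.*

*Proof.* The model size and the number of samples can be read off the algorithm. By Proposition 7 and union bounds, with probability at least $1-\delta$ the following hold in every round:

- The error of $f_t$ on the current mixture is at most $\epsilon/(4s\beta)$.
- Every player with $\mathrm{err}_i(f_t)\le\epsilon/(4s)$ passes.
- Every player with $\mathrm{err}_i(f_t)>\epsilon/s$ fails.

By Markov's inequality, the failing players carry at most a $1/\beta$ fraction of the weight. The total weight therefore at most doubles in each round, and it ends at most $2^{2s-1}k<\beta^s$. So each player fails at most $s-1$ times and passes at least $s$ times. Fix $s$ rounds in which it passes. The majority is correct wherever those $s$ hypotheses are all correct, so its error is at most $\epsilon$. ∎

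## 3 Small Agnostic Models via One-Sided Multiplicative Weights

The usual agnostic version of multiplicative weights runs for $\Theta(\epsilon^{-2}\ln k)$ rounds and keeps one hypothesis from each. Algorithm 2 works for any prescribed number $T$ of rounds. It differs from the usual version in three ways.

1. In each round it controls the weighted average of the *positive parts* of the players' excess errors. Good performance for one player cannot offset bad performance for another. Large steps are then safe, and about $1/\epsilon$ rounds suffice.
2. For smaller $T$, it first discards the hypotheses whose excess error is much larger than $T\epsilon/\log k$. Coarse elimination is also used by Peng [15].
3. It reuses all its samples. As in [16], the cost of the training samples is governed by the sum of the players' peak weights. This sum is easy to bound here because the unnormalized weights never decrease.

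Write $(x)_+=\max\{x,0\}$, and set

$$\gamma=\frac\epsilon9,\qquad \alpha=\frac{\gamma T}{\log k},\qquad B=\lfloor 7\log k\rfloor,\qquad n_0=\Big\lceil\frac{d+k\ln(2k)+\ln(3/\delta)}{k\gamma^2}\Big\rceil .$$

> **Algorithm 2** (SmallMixture), with an integer parameter $T\ge1$.
>
> 1. If $\alpha\ge1$, let $\mathcal F'=\mathcal F$. Otherwise draw $O(\alpha^{-2}(d+\ln\frac k\delta))$ samples from each player. Let $\mathcal F'$ consist of the hypotheses whose largest empirical error over the players is within $\alpha/2$ of the best.
> 2. Draw a validation set $V_i$ of $O\big(\gamma^{-2}(\ln k\,\ln(2T)+\ln\frac k\delta)\big)$ samples from each player. Set the scores $v_i=0$.
> 3. For $t=1,\dots,T$:
>    - Let $e_i=\min\{\lfloor v_i\rfloor,B\}$ and $\lambda_i=2^{e_i}/\sum_j2^{e_j}$.
>    - Let $\widehat{\mathrm{err}}_i$ be the empirical error on the first $n_0\lceil k\lambda_i\rceil$ training samples of player $i$, drawing more of them if needed.
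>    - Choose $f_t\in\mathcal F'$ and $\theta_t\in[0,1]$, with $\theta_t$ as small as possible, such that $\sum_i\lambda_i(\widehat{\mathrm{err}}_i(f_t)-\theta_t)_+\le\gamma$.
>    - Let $\pi_i^{(t)}=\min\{\alpha,(\mathrm{err}_{V_i}(f_t)-\gamma-\theta_t)_+\}$, and add $\pi_i^{(t)}/\alpha$ to $v_i$.
> 4. Return $g=\frac1T\sum_tf_t$.

If the algorithm is about to exceed the sample bound below, it stops and returns a fixed member of $\mathcal F$.

**Theorem 2.** *Algorithm 2 satisfies the following.*

1. *It is an agnostic $(\epsilon,\delta)$-learner with model size at most $Td$.*
2. *The number of samples it draws is*
$$O\Big(\frac{\ln k}{\epsilon^2}\Big(d+k\ln\frac{kT}\delta\Big)+\frac{k\ln^2k}{T^2\epsilon^2}\Big(d+\ln\frac k\delta\Big)\Big).$$
*The second term is absent when $T\ge9\epsilon^{-1}\log k$.*

We analyze the run without the stopping rule and show that the rule is not triggered. The next lemma, proved in Appendix B, says that reusing the samples is safe.

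**Lemma 3.** *With probability at least $1-\delta$, all of the following hold.*

- *(a) The set $\mathcal F'$ contains an optimal hypothesis $f^*$, and $\mathrm{err}_i(f)\le\mathrm{OPT}+\alpha$ for all $f\in\mathcal F'$ and all $i$.*
- *(b) In every round, $\sum_i\lambda_i|\widehat{\mathrm{err}}_i(f)-\mathrm{err}_i(f)|\le\gamma$ for all $f\in\mathcal F$.*
- *(c) $|\mathrm{err}_{V_i}(f_t)-\mathrm{err}_i(f_t)|\le\gamma$ for all $i$ and $t$.*

*Proof of Theorem 2.* Assume the conclusions of Lemma 3. By (a) and (b), the pair $(f^*,\mathrm{OPT})$ is feasible in every round, so $\theta_t\le\mathrm{OPT}$. By (c) and then (b),

$$\sum_i\lambda_i\pi_i^{(t)}\le\sum_i\lambda_i(\mathrm{err}_i(f_t)-\theta_t)_+\le2\gamma. \tag{1}$$

We also have

$$\mathrm{err}_i(f_t)\le\mathrm{OPT}+\pi_i^{(t)}+2\gamma. \tag{2}$$

This follows from (a) when $\pi_i^{(t)}=\alpha$, and from (c) and $\theta_t\le\mathrm{OPT}$ otherwise.

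Let $w_i^{(t)}$ be the value of $2^{v_i}$ after $t$ rounds, and let $W^{(t)}=\sum_iw_i^{(t)}$. While all scores are at most $7\log k$, the cap $B$ has no effect, and the weight $\lambda_i$ of round $t$ is within a factor 2 of $w_i^{(t-1)}/W^{(t-1)}$. Since $2^x\le1+x$ on $[0,1]$, inequality (1) gives

$$W^{(t)}-W^{(t-1)}\le\sum_iw_i^{(t-1)}\frac{\pi_i^{(t)}}\alpha\le\frac{4\gamma}\alpha W^{(t-1)}=\frac{4\log k}{T}\,W^{(t-1)}. \tag{3}$$

Hence $W^{(t)}\le ke^{4\log k}\le k^7$. By induction the scores never exceed $7\log k$, and (3) holds in every round. Averaging (2) over the rounds gives

$$\mathrm{err}_i(g)\le\mathrm{OPT}+\frac{7\alpha\log k}{T}+2\gamma=\mathrm{OPT}+\epsilon .$$

It remains to count the training samples. Since $W^{(t)}$ is nondecreasing, round $t$ increases $w_i/W$ by at most $(w_i^{(t)}-w_i^{(t-1)})/W^{(t-1)}$. So (3) implies

$$\sum_i\max_t\frac{w_i^{(t)}}{W^{(t)}}\le1+\sum_{t=1}^T\frac{W^{(t)}-W^{(t-1)}}{W^{(t-1)}}\le1+4\log k .$$

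The number of training samples is therefore $O(kn_0\log k)$. Adding the samples of steps 1 and 2 gives the stated bound. ∎

## 4 Lower Bounds

In this section $\delta=1/10$ and $0<\epsilon\le1/8$. The letters $C$ and $c$ denote a sufficiently large and a sufficiently small absolute constant. Each hard class has at most $2^d$ members, and hence VC dimension at most $d$.

**Theorem 4.** *Let $\zeta\in(0,1)$ and $d\ge Ck/\zeta$.*

1. *Let $s\ge1$ be an integer with $q=k^{1/s}\ge6$. There is a class for which every realizable learner with model size at most $(1-\zeta)(2s+1)d$ needs $\Omega\big(\frac{\zeta q}{\ln q}\cdot\frac d\epsilon\big)$ samples.*
2. *There is a class for which every realizable learner with model size at most $2(1-\zeta)d$ needs $\Omega(\zeta kd/\epsilon)$ samples.*

Taking $\zeta=1/2$ in the second part covers all proper learners.

**Theorem 5.** *Let $d\ge Ck$. There is a class for which, whenever $1\le r\le\min\{\sqrt k,\frac1{128\epsilon}\}$, every agnostic learner with model size at most $rd$ needs $\Omega\big(\frac k{r^2}\cdot\frac d{\epsilon^2}\big)$ samples.*

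For $r>\sqrt k$, the third row of the table follows from the single-player lower bound.

**Theorem 6.** *Let $N=\min\{k-1,\lfloor10^{-5}/(\epsilon^2\ln\frac1\epsilon)\rfloor\}$. Suppose that $N\ge2$ and $d\ge CN$. There is a class for which, whenever $1\le r\le c\sqrt N/\log N$, every agnostic learner whose model class has pseudo-dimension at most $rd$ needs*

$$\Omega\Big(\frac{N}{r^2\log^2N}\cdot\frac d{\epsilon^2}\Big)$$

*samples. This holds even if every player's marginal on $\mathcal X$ is uniform.*

The pseudo-dimension of a finite model class is at most its model size. So Theorems 2 and 6 together locate the dimension needed for polylogarithmic overhead at $\tilde\Theta(d\min\{\sqrt k,1/\epsilon\})$.

We describe the ideas here and give the proofs in Appendix C.

Each point carries the votes of $N$ experts. The vote of expert $j$ is encrypted with its own secret, which is almost as long as a hypothesis. The learner may know all the secrets. However, a Fourier argument shows that a model of size $rd$ can decrypt only about $r$ votes, however it is encoded.

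Every expert is good for most players, and we arrange that no rule based on a few votes is good for all of them. In the realizable case there is one player for each set of $s$ experts, and exactly those experts vote wrongly for that player. A rule that reads $2s$ votes then cannot break a tie. In the agnostic case the votes have a threshold pattern, and player $i$ penalizes any change of prediction as the threshold passes expert $i$. A rule that reads few votes must make a large change somewhere.

One expert, chosen at random, can be repaired with a hidden key, and the repaired expert is the target. A small model can succeed only by using the key. Finding it requires sampling heavily from the players for which that expert is bad, and the learner does not know which expert this is.

## 5 Conclusion

We have determined, up to logarithmic factors, how the sample complexity of collaborative learning depends on the size of the output. Collaboration saves samples only when the model is larger than the best hypothesis. For polylogarithmic overhead the required factor is nearly logarithmic in the realizable case and polynomial in the agnostic case.

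Our bounds leave the following open.

1. Theorem 4 counts bits. Does a similar realizable lower bound hold for the VC dimension of the model class?
2. Is the factor $\ln q$ in Theorem 4 necessary? What is the exact agnostic trade-off for $r$ between $1/\epsilon$ and $\epsilon^{-1}\log k$?

## Appendix A. Concentration and Covering Bounds

**Proposition 7** (Hoeffding, Chernoff). *Let $X$ be a sum of $n$ independent random variables. If each lies in an interval of length 1, then $\Pr[X-\mathbb EX\ge x]\le e^{-2x^2/n}$ for $x\ge0$. If each lies in $[0,1]$ and $0\le\eta\le1$, then*

$$\Pr[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}\ \text{ for }\mu\ge\mathbb EX,\qquad \Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}\ \text{ for }0\le\mu\le\mathbb EX .$$

The pseudo-dimension of $\mathcal G$ is the VC dimension of the family of sets $\{(x,\theta):g(x)\ge\theta\}$, for $g\in\mathcal G$.

**Proposition 8** (Haussler [12]). *Let $0<\eta\le1$. Under any probability measure, a class of $[0,1]$-valued functions of pseudo-dimension $P$ has a subset of size at most $e(P+1)(2e/\eta)^P$ that is an $\eta$-cover in $L_1$.*

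## Appendix B. Proof of Lemma 3

We show that each statement fails with probability at most $\delta/3$.

**(a)** There is nothing to prove if $\alpha\ge1$. Otherwise, by Proposition 7 and a union bound, all empirical errors in step 1 are accurate to within $\alpha/4$. The best empirical maximum is then within $\alpha/4$ of $\mathrm{OPT}$, and both claims follow.

**(b)** Fix $f\in\mathcal F$, signs $\xi_i\in\{\pm1\}$, and integers $j_i\in\{1,\dots,k\}$ with $\sum_ij_i\le2k$. Compute $\widehat{\mathrm{err}}_i$ on the first $n_0j_i$ training samples of player $i$. The quantity

$$\sum_i\xi_i\,n_0j_i\big(\widehat{\mathrm{err}}_i(f)-\mathrm{err}_i(f)\big)$$

is a centered sum of at most $2kn_0$ independent terms, each in an interval of length 1. It exceeds $\gamma kn_0$ with probability at most $e^{-\gamma^2kn_0}$. There are at most $2^d(2k)^k$ choices of $f$, the signs and the integers. By the definition of $n_0$, with probability at least $1-\delta/3$ the bound holds for all of them. Now take $j_i=\lceil k\lambda_i\rceil$ and the worst signs, and use $\lambda_i\le j_i/k$.

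**(c)** This is a description-length argument in the style of [7], applied to one player at a time. Fix $i$ and condition on all samples other than $V_i$. The hypotheses $f_1,\dots,f_T$ are then determined by the $T$ successive values of $e_i$. These values form a nondecreasing sequence in $\{0,\dots,B\}$, and there are at most $(T+1)^B$ such sequences. So every $f_t$ lies in a set of at most $T(T+1)^B$ hypotheses that does not depend on $V_i$. Proposition 7 and a union bound over this set and over $i$ finish the proof. ∎

## Appendix C. Proofs of Theorems 4, 5 and 6

A learner with sample complexity $m$ and model class $\mathcal G$ may be assumed to draw exactly $m$ samples and to return a member of $\mathcal G$ on every input, including inputs that violate the realizability promise.

### C.1 Hiding a key

Let $K$ be the field with $2^\ell$ elements, where $\ell\ge16$. Fix a function $\chi:K\to\{\pm1\}$ of mean zero. A *tag* is a pair $u=(u_0,u_1)\in K^2$. For a *key* $\tau\in K$, write $u(\tau)=u_0+u_1\tau$. If $u$ is uniform, the values $u(\tau)$ are uniform and pairwise independent.

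Let $P_1,\dots,P_k$ be distributions on a finite set of pairs $(z,y)$. For each player $i$, each $j\in\{1,\dots,N\}$ and each pair $(z,y)$, let $\rho_{ij}(z,y,\cdot):K\to[0,\infty)$ be a function of mean 1. These data define the following instances, whose points are $x=(z,u)$.

- In the *decoy instance*, player $i$ draws $(z,y)\sim P_i$ and an independent uniform tag $u$.
- In the *planted instance* $(j,\tau)$, the distribution of player $i$ has density $\rho_{ij}(z,y,u(\tau))$ with respect to its decoy distribution.

The law of $(z,y)$ is the same in all these instances. Define

$$\kappa_{ij}(z,y)=\ln\mathbb E_{\xi\in K}\big[\rho_{ij}(z,y,\xi)^2\big]\ge0,\qquad \kappa=\max_i\frac1N\sum_{j=1}^N\mathbb E_{P_i}[\kappa_{ij}].$$

**Lemma 9.** *Suppose that a learner with $m$ samples and model class $\mathcal G$ satisfies the following for some $\theta\ge0$.*

1. *On every planted instance, with probability at least $0.9$, its output has error at most $\theta+\epsilon$ for all players.*
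2. *On the decoy instance, every $g\in\mathcal G$ has error at least $\theta+2\epsilon$ for some player $i(g)$.*

*Then $m\ge\ell/(5\kappa)-O((\theta+\epsilon)/\epsilon^2)$.*

*Proof.* We turn the learner into a test and apply a truncated second moment argument.

Run the learner to get $g$. Draw $m_0=O((\theta+\epsilon)/\epsilon^2)$ more samples from player $i(g)$, and accept if the empirical mean of $(1-yg(x))/2$ is at most $\theta+3\epsilon/2$. By Proposition 7, this test accepts every planted instance with probability at least $0.8$, and accepts the decoy with probability at most $0.1$. It uses $M=m+m_0$ samples.

Fix $j$ and let $\Lambda=\frac12\ell\ln2$. Reveal each sample in two steps, first $(z,y)$ and then the tag. After the first step, add $\kappa_{ij}(z,y)$ to a running total, where $i$ is the player being sampled. If the total now exceeds $\Lambda$, *abort* without revealing the tag.

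Let $L_\tau$ be the likelihood ratio of this truncated transcript under instance $(j,\tau)$ against the decoy. It is the product of the factors $\rho_{ij}(z,y,u(\tau))$ over the revealed tags. Under the decoy, each tag is uniform given everything revealed before it. This has two consequences.

- For $\tau\ne\tau'$, pairwise independence shows that each new factor of $L_\tau L_{\tau'}$ has conditional mean 1. So $\mathbb E[L_\tau L_{\tau'}]=1$.
- Each new factor $\rho_{ij}^2e^{-\kappa_{ij}}$ also has conditional mean 1. The values $\kappa_{ij}$ of the samples whose tags are revealed sum to at most $\Lambda$. So $\mathbb E[L_\tau^2]\le e^\Lambda$.

The average of $L_\tau$ over $\tau$ therefore has mean 1 and variance at most $e^\Lambda/2^\ell=2^{-\ell/2}$. For a uniformly random key, the planted and decoy truncated transcripts are thus within total variation distance $2^{-\ell/4}<0.1$. Applying this to the event "accept or abort" gives

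$$0.8\le0.1+\Pr\nolimits_{\rm decoy}[\text{abort for }j]+0.1 .$$

Now average over $j$. On a complete decoy run, the running total has expectation at most $M\kappa$ on average over $j$. Markov's inequality gives $0.6\le M\kappa/\Lambda\le3M\kappa/\ell$. ∎

### C.2 A small model reads few votes

The following construction is used for Theorems 4 and 5. Fix $N\le k$, a set $\Omega$ of at most $k+1$ *flags*, and $\zeta\in(0,1)$ with $d\ge Ck/\zeta$. Put

$$\ell=\lfloor\zeta d/2\rfloor,\qquad n=d-\ell-\lceil\log N\rceil .$$

A point is $x=(z,u)$, where $u$ is a tag and $z=(\omega,a_1,b_1,\dots,a_N,b_N)$ with $\omega\in\Omega$, $a_j\in\mathbb F_2^n$ and $b_j\in\{\pm1\}$. Given *rules* $\psi_j:\Omega\times\{\pm1\}\times K\to\{\pm1\}$, the class $\mathcal F$ consists of the functions

$$f_{j,\alpha,\tau}(x)=\psi_j\big(\omega,\ b_j(-1)^{\langle a_j,\alpha\rangle},\ u(\tau)\big),\qquad j\le N,\ \alpha\in\mathbb F_2^n,\ \tau\in K .$$

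There are at most $N2^{n+\ell}\le2^d$ of them.

Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be a tuple of *secrets* in $\mathbb F_2^n$. The *vote* of expert $j$ is $c_j=b_j(-1)^{\langle a_j,\sigma_j\rangle}$. To specify $P_i$ we give the law of $(\omega,c,y)$. The vectors $a_j$ are then drawn independently and uniformly, and $b_j=c_j(-1)^{\langle a_j,\sigma_j\rangle}$.

For a predictor $g$, let $g_\sigma(\omega,c)$ be the average of $g(x)$ over these $a_j$ and over a uniform tag. On the decoy instance, $\mathbb E[yg(x)]=\mathbb E[y\,g_\sigma(\omega,c)]$. We write $c_J=(c_j)_{j\in J}$.

**Lemma 10.** *Let $h\ge1$ be an integer and suppose that $\log|\mathcal G|\le(1-\zeta)(h+1)d$. Then there is a choice of $\sigma$ with the following property. For every $g\in\mathcal G$ there are a set $J$ of at most $h$ experts and a function $\phi$ such that*

$$|g_\sigma(\omega,c)-\phi(\omega,c_J)|\le\frac1{4N}\qquad\text{for all }\omega\text{ and }c .$$

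*Proof.* We use the fact, familiar from [8], that a bounded function correlates with few parities. Average $g$ over the tag and expand the result in characters:

$$\mathbb E_u[g(x)]=\sum_{I\subseteq\{1,\dots,N\}}\ \sum_{\alpha\in(\mathbb F_2^n)^N}\hat g(\omega,I,\alpha)\,\Big(\prod_{j\in I}b_j\Big)(-1)^{\sum_j\langle a_j,\alpha_j\rangle}.$$

Let $\sigma^I$ agree with $\sigma$ on $I$ and be zero elsewhere. Substituting for $b_j$ and averaging over the $a_j$ leaves

$$g_\sigma(\omega,c)=\sum_I\hat g(\omega,I,\sigma^I)\prod_{j\in I}c_j. \tag{4}$$

Call a triple $(\omega,I,\alpha)$ *heavy* if $|\hat g(\omega,I,\alpha)|>2^{-N}/(4N)$. By Parseval's identity there are at most $H=16N^24^N|\Omega|$ heavy triples. Let $L_j(g)$ be the set of values of $\alpha_j$ that occur in heavy triples. These lists do not depend on $\sigma$.

Let $J=\{j:\sigma_j\in L_j(g)\}$, and let $\phi$ be the sum of the terms of (4) with $I\subseteq J$. No other term is heavy, and there are at most $2^N$ terms. This gives the required approximation.

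It remains to bound $|J|$. Choose the secrets independently and uniformly. For a fixed $g$,

$$\Pr[|J|>h]\le(NH2^{-n})^{h+1}<2^{-(1-\zeta)(h+1)d},$$

because $\log(NH)+\lceil\log N\rceil=O(k)$ is less than $\zeta d/2$. A union bound over $\mathcal G$ completes the proof. ∎

### C.3 Proof of Theorem 4

**Part 1.** Let $N=\lfloor sq/e\rfloor$. Then $N\ge2s$ and $N\le\binom Ns\le(eN/s)^s\le k$. Create one player for each set $A$ of $s$ experts, and repeat players until there are $k$. Let $\Omega=\{0,1\}$. Player $A$ generates $(\omega,c,y)$ as follows.

- With probability $1-8\epsilon$, set $\omega=0$, $y=+1$, and all votes to $+1$.
- With probability $8\epsilon$, set $\omega=1$ and draw $y$ uniformly. Set $c_j=-y$ for $j\in A$ and $c_j=y$ for $j\notin A$.

Let $Q$ be the power of 2 in $[q,2q)$, and fix $V\subseteq K$ of density $1/Q$. Define $\psi_j(0,\cdot,\cdot)=+1$. Let $\psi_j(1,c_j,\xi)$ equal $-c_j$ if $\xi\in V$ and $c_j$ otherwise. Set $\rho_{Aj}=1$ when $\omega=0$, and when $\omega=1$ set

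$$\rho_{Aj}(z,y,\xi)=\begin{cases}Q\cdot\mathbf 1[\xi\in V],&j\in A,\\[2pt] \frac{Q}{Q-1}\cdot\mathbf 1[\xi\notin V],&j\notin A.\end{cases}$$

In planted instance $(j,\tau)$, the value $u(\tau)$ tells exactly when the vote of expert $j$ is wrong. So $f_{j,\sigma_j,\tau}$ makes no error, and every planted instance is realizable. Moreover,

$$\kappa\le8\epsilon\Big(\frac sN\ln Q+\frac2Q\Big)=O\Big(\frac{\epsilon\ln q}q\Big).$$

Choose $\sigma$ by Lemma 10 with $h=2s$. Fix $g\in\mathcal G$, with its $J$ and $\phi$. Choose disjoint sets $A,A'$ of $s$ experts each with $J\subseteq A\cup A'$.

Given $\omega=1$, player $A$ with label $y$ produces the same $c_J$ as player $A'$ with label $-y$. The values of $\mathbb E[y\phi\mid\omega=1]$ for these two players therefore sum to zero. For one of them, $\mathbb E[yg\mid\omega=1]\le1/4$ on the decoy, so the error of $g$ is at least $8\epsilon\cdot\frac38\ge2\epsilon$.

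Lemma 9 with $\theta=0$ gives $m\ge\Omega(\ell q/(\epsilon\ln q))-O(1/\epsilon)$. Since $\ell$ exceeds a large constant, the first term dominates.

**Part 2.** Let $N=k$ and $\Omega=\{0,1,\dots,k\}$. Flag 0 is treated as in Part 1 and has probability $1-8\epsilon$. With the remaining probability, player $i$ sets $\omega=i$, draws $y$ uniformly, and sets $c_i=+1$ and $c_j=y$ for all $j\ne i$.

For $\omega\ne0$, let $\psi_j(\omega,c_j,\xi)$ equal $\chi(\xi)$ if $\omega=j$ and $c_j$ otherwise. Let $\rho_{ij}=1+y\chi(\xi)$ if $\omega=j$, and $\rho_{ij}=1$ otherwise. Again $f_{j,\sigma_j,\tau}$ makes no error on planted instance $(j,\tau)$. Here $\kappa=(8\epsilon\ln2)/k$.

Choose $\sigma$ by Lemma 10 with $h=1$. For $g\in\mathcal G$, take a player $i$ with $J\subseteq\{i\}$. For this player $\phi$ is constant given $\omega=i$, so the decoy error of $g$ is at least $2\epsilon$ as before. Lemma 9 gives $m=\Omega(\ell k/\epsilon)$. ∎

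### C.4 Proof of Theorem 5

Use the construction of C.2 with $N=k$, $\zeta=1/2$ and $\Omega=\{0,1\}$. Put $h=\lfloor2r\rfloor$ and $p=8h\epsilon\le1/8$. For $0\le t\le k$, let $c^{(t)}$ be the vote vector whose first $t$ entries are $-1$ and whose other entries are $+1$. Player $i$ generates $(\omega,c,y)$ according to this table.

| Probability | $\omega$ | $c$ | $y$ |
|---|---|---|---|
| $1/8$ | 1 | $c^{(0)}$ | $+1$ |
| $1/8$ | 1 | $c^{(k)}$ | $-1$ |
| $p$ | 1 | $c^{(i)}$ | $+1$ |
| $p$ | 1 | $c^{(i-1)}$ | $-1$ |
| $\mu=3/4-2p$ | 0 | $c^{(0)}$ | uniform |

Let $\psi_j(1,c_j,\xi)=c_j$ and $\psi_j(0,c_j,\xi)=\chi(\xi)$. Let $\rho_{ij}=1+(2p/\mu)\,y\chi(\xi)$ if $i=j$ and $\omega=0$, and $\rho_{ij}=1$ otherwise. Since $\mu\ge1/2$, we have $\kappa\le16p^2/k$.

**The planted instances.** Consider $f=f_{j,\sigma_j,\tau}$ on planted instance $(j,\tau)$. For player $i$, the points with flag 1 contribute $1/4-2p\cdot\mathbf 1[i=j]$ to $\mathbb E[yf]$, and the points with flag 0 contribute $2p\cdot\mathbf 1[i=j]$. So $\mathbb E[yf]=1/4$ for every player, and $\mathrm{OPT}\le3/8$.

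**The decoy instance.** Since $rd\le(h+1)d/2$, we may choose $\sigma$ by Lemma 10. Fix $g\in\mathcal G$ with its set $J$, and define

$$G_t=g_\sigma(1,c^{(t)}),\qquad \Delta_i=G_{i-1}-G_i,\qquad \Delta=\sum_{i=1}^k\Delta_i=G_0-G_k\le2 .$$

For player $i$ of the decoy, $\mathbb E[yg]=\Delta/8-p\Delta_i$. There are two cases.

- Suppose that $\Delta\le1$. The average of $\mathbb E[yg]$ over the players is $\Delta(1/8-p/k)\le1/8\le1/4-4\epsilon$.
- Suppose that $\Delta>1$. The vectors $c^{(i-1)}$ and $c^{(i)}$ differ only in entry $i$, so $|\Delta_i|\le1/(2k)$ for $i\notin J$. Hence $\sum_{i\in J}\Delta_i>1/2$, and some $i$ has $\Delta_i\ge1/(2h)$. For this player, $\mathbb E[yg]\le1/4-p/(2h)=1/4-4\epsilon$.

In both cases $g$ has error at least $3/8+2\epsilon$ for some player. Lemma 9 with $\theta=3/8$ gives

$$m\ge\frac{\ell k}{80p^2}-O(\epsilon^{-2}).$$

Since $p\le16r\epsilon$, $r^2\le k$, and $\ell=\lfloor d/4\rfloor$ is large, this is $\Omega(kd/(r^2\epsilon^2))$. ∎

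### C.5 Proof of Theorem 6

We now need a marginal that does not depend on the secrets, so that one cover of $\mathcal G$ serves for all of them.

Let $n=\ell=\lfloor d/2\rfloor$. A point is $x=(\omega,a,u)$ with $\omega\in\{0,1,2\}$, $a\in\mathbb F_2^n$ and a tag $u$. For $\alpha\in\mathbb F_2^n$ and $\tau\in K$, let $f_{\alpha,\tau}(x)$ equal $1$, $(-1)^{\langle a,\alpha\rangle}$ or $\chi(u(\tau))$ when $\omega$ is 0, 1 or 2, respectively. These functions form $\mathcal F$. For a predictor $g$, define

$$\hat g(\alpha)=\mathbb E_{a,u}\big[g(1,a,u)(-1)^{\langle a,\alpha\rangle}\big].$$

Put $h=\lceil C'r\log N\rceil$ for a large absolute constant $C'$, and let $\gamma=28\epsilon$ and $p=4h\gamma$. If $c$ is small enough, then $h\le\sqrt N$ and $N>16$. It follows that $4h<N$ and $p\le112\epsilon\sqrt N\le1/2$.

**Choosing the secrets.** We claim that there are linearly independent $\sigma_1,\dots,\sigma_N\in\mathbb F_2^n$ such that

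$$\big|\{j:\hat g(\sigma_j)\ge\tfrac1{4N}\}\big|<h\qquad\text{for every }g\in\mathcal G. \tag{5}$$

By Proposition 8, $\mathcal G$ has a $1/(8N)$-cover of size $N^{O(rd)}$ in $L_1$ of the uniform distribution on the points with $\omega=1$. If $g$ violates (5), then its neighbor $g'$ in the cover has $\hat g'(\sigma_j)\ge1/(8N)$ for at least $h$ indices $j$.

By Parseval's identity, $g'$ has at most $64N^2$ coefficients this large. For independent uniform secrets and a fixed $g'$, the event therefore has probability at most $(64N^32^{-n})^h\le2^{-nh/2}$. For large $C'$, the union over the cover has probability at most $1/4$. Linear dependence has probability at most $2^{N-n}\le1/4$. This proves the claim.

**The instances.** Let $S(a)=\gamma\sum_j(-1)^{\langle a,\sigma_j\rangle}$, and let $\tilde S$ be $S$ clipped to $[-1/2,1/2]$. The signs in the sum are independent. By Proposition 7 and the choice of $N$,

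$$\mathbb E|S-\tilde S|\le2\gamma N\,e^{-1/(8\gamma^2N)}\le\epsilon .$$

We use players $0,1,\dots,N$, repeating player 0 until there are $k$. In the decoy instance $x$ is uniform, and $\mathbb E[y\mid x]$ is given by this table.

| | $\omega=0$ | $\omega=1$ | $\omega=2$ |
|---|---|---|---|
| player $0$ | $2\gamma$ | $-\tilde S(a)$ | $0$ |
| player $i\ge1$ | $0$ | $\tilde S(a)-p(-1)^{\langle a,\sigma_i\rangle}$ | $0$ |

Let $\rho_{ij}=1+p\,y\chi(\xi)$ if $i=j$ and $\omega=2$, and $\rho_{ij}=1$ otherwise. The marginal of $x$ stays uniform in every planted instance, and $\kappa\le p^2/N$.

Write $R_i(g)=3\,\mathbb E[yg]$ for player $i$, so that $\mathrm{err}_i(g)=1/2-R_i(g)/6$. Let $\Phi=\sum_j\hat g(\sigma_j)$. On the decoy,

$$\big|R_i(g)-(\gamma\Phi-p\hat g(\sigma_i))\big|\le\epsilon\quad(i\ge1),\qquad \big|R_0(g)-(2\gamma\,\mathbb E[g\mid\omega=0]-\gamma\Phi)\big|\le\epsilon. \tag{6}$$

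For $f=f_{\sigma_j,\tau}$ we have $\hat f(\sigma_i)=\mathbf 1[i=j]$. Passing to planted instance $(j,\tau)$ adds $p$ to $R_j(f)$ and leaves the other $R_i(f)$ unchanged. So $R_i(f)\ge\gamma-\epsilon$ there for all $i$, and

$$\mathrm{OPT}\le\theta:=\frac12-\frac{\gamma-\epsilon}6 .$$

**Every model fails on the decoy.** Suppose that some $g\in\mathcal G$ has decoy error less than $\theta+2\epsilon$ for every player. Then $R_i(g)>\gamma-13\epsilon$ for all $i$. Since $\gamma=28\epsilon$, (6) gives

$$\gamma\Phi-p\hat g(\sigma_i)>\gamma/2\quad(i\ge1),\qquad 2\gamma-\gamma\Phi>\gamma/2 .$$

Adding the two inequalities gives $\hat g(\sigma_i)<\gamma/p=1/(4h)$ for every $i$. Averaging the first over $i$ gives $(1-4h/N)\Phi>1/2$, and hence $\Phi>1/2$.

The coefficients smaller than $1/(4N)$ contribute at most $1/4$ to $\Phi$. Each of the others contributes less than $1/(4h)$. So more than $h$ coefficients are at least $1/(4N)$, contradicting (5).

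Lemma 9 now applies and gives

$$m\ge\frac{\ell N}{5p^2}-O(\epsilon^{-2})=\Omega\Big(\frac{Nd}{r^2\epsilon^2\log^2N}\Big).$$

The last step uses $p=112h\epsilon$, $h^2\le N$, and the fact that $\ell$ is large. ∎
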